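\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\diag}{\mathrm{diag}}

\title{On the Price of User-Level Privacy for\\ Synthetic Graphs and Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

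\begin{document}
\maketitle

\begin{abstract}
Deng, Gao, Upadhyay, Wang and Zhou showed that hierarchical clustering has a private $O(\log^{1.5}n/\eps)$-approximation when the topology is public and all weights are at least one. Their guarantee hides one unit of weight, whereas one person usually affects many edges. We study any notion of privacy in which a person's effect is bounded edge by edge by a \emph{footprint}, taken from an arbitrary public family.

For every connected topology and every such family, with weights at least one, we determine the best distortion of a private spectral approximation up to polylogarithmic factors. For $\eps\le1/2$ it is $1+\Gamma_1/\eps$ under pure privacy, and $1+\Gamma_2/\eps$ under approximate privacy with inverse-polynomial $\delta\le\eps/(10n)$. Here $\Gamma_1$ and $\Gamma_2$ are the largest trace and Frobenius norm of a footprint's Laplacian, normalized by the Laplacian of the topology. One polynomial-time algorithm attains both bounds. For arbitrary non-negative weights, the same quantities determine which additive errors are achievable.

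Both upper bounds carry over to Dasgupta's objective. For example, on any connected vertex-transitive graph with weights at least one, a pure private $\mathrm{polylog}(n)/\eps$-approximation can hide a simultaneous unit change of all the edges at a vertex, whatever the degree. Our main tool is a frame for the energy form of an arbitrary weighted graph in which each vertex meets only $O(\log^4 n)$ functions.
\end{abstract}

\section{Introduction}

A hierarchical clustering (HC) arranges the vertices of a similarity graph as the leaves of a binary tree. Dasgupta's objective \cite{Das16} charges each edge its weight times the size of the smallest cluster containing it. The weights are often counts collected from people, such as payments or plays of a song, so one would like to compute the tree with differential privacy (DP).

Imola et al.\ \cite{IEM23} proved that pure edge-level privacy forces additive error $\Omega(n^2/\eps)$. Deng et al.\ \cite{DGU25} extended this bound to the weight-privacy model of Sealfon \cite{Sea16}, where the topology is public. They also found a way around it. If every weight is at least one, then raising all weights by $O(\log n/\eps)$, adding Laplace noise and clustering the result gives a purely multiplicative $O(\log^{1.5}n/\eps)$-approximation.

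That algorithm hides a change of total weight one. In the music library example of \cite{DGU25}, this is a single play of a single song. A listener who plays each of $k$ songs once more changes $k$ edges. Recalibrating the shift and the noise then costs a factor $k$ under pure DP, or about $\sqrt k$ under approximate DP. If the topology is complete and all edges at a vertex may change, the resulting pure-DP bound exceeds $n$, a ratio that every tree achieves.

The number of edges turns out to be the wrong measure of a person's influence. We find the right measure for the task underlying this algorithm, which is to release a synthetic graph that approximates the input.

\paragraph{Our Results.}
A \emph{footprint} is a non-negative vector $c$ on the edges. Given a public family $\cC$ of footprints, two weight vectors are neighbors if $|w-w'|\le c$ entrywise for some $c\in\cC$. Write $L_w$ for the Laplacian of $w$. For a public connected weighted graph $h$, put
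\[
\Gamma_1=\sup_{c\in\cC}\ \mathrm{tr}\big(L_h^{+/2}L_cL_h^{+/2}\big),
\qquad
\Gamma_2=\sup_{c\in\cC}\ \big\|L_h^{+/2}L_cL_h^{+/2}\big\|_F .
\]
We take $q=1$ for pure DP and $q=2$ for approximate DP. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$ and, when $\delta>0$, of $\log(1/\delta)$.

\begin{result}[Informal statement of Theorem~\ref{thm:upper}]\label{res:upper}
Let $\eps\le1$ and fix $\gamma>0$. For every $h$ and $\cC$, a polynomial-time $(\eps,\delta)$-DP algorithm maps any $w\ge0$ to weights $\hat w\ge0$ such that, with high probability,
\[
L_w\preceq L_{\hat w}\preceq(1+\gamma)L_w+\widetilde O(\Gamma_q/\eps)\,L_h .
\]
\end{result}

The last term is nearly optimal for each individual choice of $h$ and $\cC$.

\begin{result}[Informal statement of Theorem~\ref{thm:lower}]\label{res:lower}
Let $\eps\le1/2$ and $\delta\le\eps/(10n)$. For every $h$ and $\cC$, any $(\eps,\delta)$-DP algorithm with a guarantee of this form needs the coefficient $\widetilde\Omega(\Gamma_q/\eps)$ on $L_h$. This holds even with unlimited time and with any finite factor in place of $1+\gamma$.
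\end{result}

In the unit-weight model of \cite{DGU25}, we let $h$ be the unweighted topology $G$. Then $L_h\preceq L_w$, so the additive term becomes multiplicative.

\begin{result}[Informal statement of Corollaries~\ref{cor:hc} and~\ref{cor:price}]\label{res:hc}
Suppose $G$ is connected, all weights are at least one, and $\eps,\delta$ are as in Result~\ref{res:lower}. The best distortion of a private spectral approximation is $\widetilde\Theta(1+\Gamma_q/\eps)$. Dasgupta's objective has a polynomial-time private $\widetilde O(1+\Gamma_q/\eps)$-approximation.
\end{result}

The optimality on every topology concerns spectral approximation. For algorithms that output only a tree we prove less: under pure DP, the factor $\min\{\Gamma_1/\eps,n\}$ is necessary on some topologies (Proposition~\ref{prop:trees}).

\paragraph{Discussion of the privacy model.}
The table lists footprints for the unit-weight model. In each row, every edge of the footprint may change by at most one.

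\begin{center}
\begin{tabular}{llll}
\toprule
Footprint & Connected topology & $\Gamma_1$ & $\Gamma_2$\\
\midrule
any $k$ edges & any & $\le k$ & $\le\sqrt k$\\
all edges ($\ell_\infty$ neighbors) & any & $n-1$ & $\sqrt{n-1}$\\
edges at a vertex & any & $\tau$ & $\le\sqrt\tau$\\
edges at a vertex & vertex-transitive & $<2$ & $<\sqrt2$\\
edges at a vertex & regular, normalized gap $\lambda$ & $\le2/\lambda$ & $\le\sqrt{2/\lambda}$\\
edges at a left vertex & $K_{a,b}$ with $a\le b$ & $1+(b-1)/a$ & $\le\sqrt{1+4b/a^2}$\\
\bottomrule
\end{tabular}
\end{center}

Here $\tau$ is the largest expected degree of a vertex in a uniform spanning tree. The last row describes $a$ listeners and $b$ songs. Once $a\ge\sqrt b$, approximate DP hides one more play of every song by a listener at distortion $\widetilde O(1/\eps)$.

Results~\ref{res:upper} and~\ref{res:lower} require neither a minimum weight nor a known support. Suppose each user contributes an arbitrary unweighted graph on at most $k$ vertices, as in a co-purchase graph, and the entire contribution is to be hidden. Take $h$ proportional to the complete graph. The optimal additive spectral error under approximate DP is then $\widetilde\Theta(k^{3/2}/\eps)$.

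In particular, all cuts are preserved up to a factor $1+\gamma$ and an additive $\widetilde O(nk^{3/2}/\eps)$. The recent edge-level algorithms of Eli\'a\v{s} et al.\ \cite{EKK26} and Liu and Meng \cite{LM26} have nearly linear additive error. Applying group privacy to \cite{LM26} gives $\widetilde O(nk^2/\eps)$ here, and the Gaussian mechanism gives $\widetilde O(n^{3/2}k/\eps)$. For single edges we recover the nearly linear cut bound with more logarithms, and we do not claim that case as a contribution.

\subsection{Our Techniques}

\paragraph{Degrees relative to an arbitrary graph.}
When $h$ is the complete graph, $\Gamma_q$ is, up to scaling and a constant factor, the $\ell_q$ norm of the degree sequence of a footprint. We show that every graph has a substitute for the vertex indicators that define degrees. It is a family of functions $\varphi_i$, each of energy at most one, that forms a frame for the energy form. Only $O(\log^4n)$ of them are non-zero at any vertex (Theorem~\ref{thm:frame}). The numbers $\varphi_i^\top L_c\varphi_i$ then act as degrees: their $\ell_q$ norm is $\Gamma_q$ up to polylogarithmic factors, for all footprints $c$ at once.

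To build the frame, we eliminate the vertices in random order, slice the resulting harmonic functions at dyadic heights, and sample the slices. The use of energy estimates for level sets of hitting probabilities follows Schild, Rao and Srivastava \cite{SRS18}. Random elimination orders appear in \cite{KS16}, and the sampling step is in the style of \cite{SS11}.

\paragraph{The algorithm.}
Suppose we have a public graph $p$ with $L_w\preceq L_p$. In the frame of $p$, the private Laplacian can be written through a non-negative matrix with bounded normalized row sums. We learn that matrix in polylogarithmically many rounds, each asking one noisy question per row. Privacy losses add up across rows in $\ell_1$ for pure DP and in $\ell_2$ for approximate DP, which is where $\Gamma_1$ and $\Gamma_2$ come from.

The learner combines private multiplicative weights \cite{HR10} with a noisy power method \cite{HP14}. Coordinates on which the power method grows too quickly are set aside and treated recursively. The estimate yields a better $p$, and we repeat, as in the refinement chains of \cite{LMP13,KLM14}. Adding a public graph to the input goes back to \cite{BBDS12}, and it is also the first step in \cite{DGU25}.

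\paragraph{The lower bound.}
Each edge meets few frame functions. A random subfamily therefore splits a footprint into disjoint pieces, each seen by only one selected function. A spectral approximation reveals which pieces are absent from the input and which are heavy. Packing \cite{HT10} and fingerprinting codes \cite{Tar08,BUV14} limit how many such bits can be released.

\section{Preliminaries}

Let $|V|=n\ge2$, and let $E$ be a public set of pairs of vertices, possibly all pairs. For $e=uv$, let $\chi_e=\one_u-\one_v$. For $w\in\R_{\ge0}^E$ and $f,g\in\R^V$, write
\[
L_w=\sum_{e\in E}w_e\chi_e\chi_e^\top,\qquad \En_w(f,g)=f^\top L_wg,\qquad \En_w(f)=\En_w(f,f).
\]
We call $\En_w(f)$ the \emph{energy} of $f$. A vector $h\ge0$ is \emph{connected} if its support connects $V$. In that case $R_h(e)=\chi_e^\top L_h^+\chi_e$ is the effective resistance, and $\chi_e\chi_e^\top\preceq R_h(e)L_h$. We write $L_h^{+/2}$ for the square root of the pseudoinverse. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_q}$ is the $\ell_q$ norm of the singular values. Running times count operations on real numbers, and we assume exact sampling.

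\begin{definition}[Privacy for a family of footprints]
Two distributions $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(O)\le e^\eps P'(O)+\delta$ and $P'(O)\le e^\eps P(O)+\delta$ for all events $O$. An algorithm is \emph{$(\eps,\delta)$-DP for $\cC\subseteq\R^E_{\ge0}$} if its outputs on $w$ and $w'$ are $(\eps,\delta)$-close whenever $|w-w'|\le c$ for some $c\in\cC$.
\end{definition}

The relation used in \cite{Sea16,DGU25} is $\cC=\{c\ge0:\|c\|_1\le1\}$.

\begin{definition}[Size of a footprint]
For connected $h$ and $c\ge0$, let $\Gamma_q(c,h)=\|L_h^{+/2}L_cL_h^{+/2}\|_{S_q}$. Let $\Gamma_q(\cC,h)=\sup_{c\in\cC}\Gamma_q(c,h)$, which we assume is positive and finite.
\end{definition}

Expanding the traces gives
\begin{equation}\label{eq:gamma}
\Gamma_1(c,h)=\sum_ec_eR_h(e),\qquad
\Gamma_2(c,h)^2=\sum_{e,e'}c_ec_{e'}\big(\chi_e^\top L_h^+\chi_{e'}\big)^2\ge\sum_e\big(c_eR_h(e)\big)^2 .
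\end{equation}
Clearly $\Gamma_q(c,sh)=\Gamma_q(c,h)/s$. Since $\Gamma_q(c,h)=\|L_c^{1/2}L_h^+L_c^{1/2}\|_{S_q}$, we also have
\begin{equation}\label{eq:mono}
p\ge h\quad\Longrightarrow\quad\Gamma_q(c,p)\le\Gamma_q(c,h).
\end{equation}

\begin{definition}[Dasgupta's objective \cite{Das16}]
For a rooted binary tree $\cT$ with leaves $V$, let $|\cT[e]|$ be the number of leaves below the lowest common ancestor of the endpoints of $e$. Put $\cost_w(\cT)=\sum_ew_e|\cT[e]|$ and $\OPT(w)=\min_\cT\cost_w(\cT)$.
\end{definition}

\begin{proposition}[\cite{CC17}]\label{prop:cc}
For non-negative weights, a tree of cost $O(\sqrt{\log n})\cdot\OPT(w)$ can be found in polynomial time with high probability.
\end{proposition}

Our algorithm reads $w$ only through a bounded number of adaptively chosen queries $Q_j(w)+\Lap(\sigma_j)$. For inputs $w,w'$ and a transcript, the \emph{loss vector} has entries $|Q_j(w)-Q_j(w')|/\sigma_j$.

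\begin{proposition}[Adaptive composition, cf.\ \cite{DRV10,FZ21}]\label{prop:comp}
Fix $w,w'$. If the loss vector has $\ell_1$ norm at most $x$ on every transcript, the two outputs are $(x,0)$-close. If it has $\ell_2$ norm at most $x$ on every transcript, they are $\big(x^2/2+x\sqrt{2\ln(1/\delta)},\,\delta\big)$-close for all $\delta\in(0,1)$.
\end{proposition}

Appendix~\ref{app:prelim} contains a proof and the other standard tools we need.

\section{A Sparse Frame for Every Graph}

Throughout the paper, $\ell=\lceil\log_2(4n)\rceil$ and $\kappa=128\ell^4$.

\begin{theorem}\label{thm:frame}
For every connected $p$ there are functions $\varphi_1,\dots,\varphi_N\in\R^V$, with $N=\kappa n$, such that
\begin{enumerate}
\item[(F1)] $\En_p(\varphi_i)\le1$ for every $i$;
\item[(F2)] at each vertex, at most $\kappa$ of the functions are non-zero;
\item[(F3)] $\sum_i\En_p(\varphi_i,f)^2\ge\En_p(f)$ for every $f\in\R^V$.
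\end{enumerate}
A polynomial-time trial finds such a family with probability at least $1/4$, and the three properties can be checked in polynomial time.
\end{theorem}

\begin{proof}
We work in the space of functions modulo constants, with inner product $\En_p$. It has dimension $n-1$.

\emph{An orthogonal basis.} Order the vertices uniformly at random as $v_1,\dots,v_n$. For $i\ge2$, let $g_i(u)$ be the probability that the $p$-weighted random walk from $u$ visits $v_i$ before any of $v_1,\dots,v_{i-1}$, counting time zero. Then $g_i$ is $1$ at $v_i$, is $0$ at $v_1,\dots,v_{i-1}$, and $L_pg_i$ vanishes at all other vertices. Put $\omega_i=\En_p(g_i)=(L_pg_i)(v_i)>0$. We have
\begin{equation}\label{eq:harm}
\En_p(f,g_i)=f(v_i)\,\omega_i\qquad\text{whenever } f(v_1)=\dots=f(v_{i-1})=0 .
\end{equation}
Taking $f=g_j$ with $j>i$ shows that the $n-1$ functions $g_i/\sqrt{\omega_i}$ form an orthonormal basis.

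\emph{The basis has small total height.} Fix $u$ and a trajectory from $u$ that visits every vertex. Let $X$ count the indices $i\ge2$ for which $v_i$ is the first of $v_1,\dots,v_i$ to be visited. These are the record events of a random permutation, so they are independent with probabilities $1/i$. Hence $\Ex\,2^X=\prod_{i=2}^n(1+1/i)\le n$.

The sum $\sum_ig_i(u)$ is the average of $X$ over trajectories. By Jensen's inequality, $\Ex\,2^{\sum_ig_i(u)}\le n$. By Markov's inequality and a union bound, with probability at least $3/4$,
\begin{equation}\label{eq:height}
\sum_ig_i(u)\le2\ell\qquad\text{for all }u\in V .
\end{equation}
Fix such an order.

\emph{Slicing.} Let $\psi$ be non-decreasing and $1$-Lipschitz with $\psi(0)=0$. Then $(\psi(a)-\psi(b))^2\le(\psi(a)-\psi(b))(a-b)$. Summing over edges and using \eqref{eq:harm},
\begin{equation}\label{eq:slice}
\En_p(\psi\circ g_i)\le\En_p(\psi\circ g_i,g_i)=\psi(1)\,\omega_i .
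\end{equation}
For $1\le s\le\ell$, define
\[
\varphi_{i,s}=\frac{\min\{(g_i-2^{-s})_+,\,2^{-s}\}}{\sqrt{2^{-s}\omega_i}},
\qquad
\bar g_i=\frac{\min\{g_i,2^{-\ell}\}}{\sqrt{\omega_i}} .
\]
By \eqref{eq:slice}, $\En_p(\varphi_{i,s})\le1$ and $\En_p(\bar g_i)\le2^{-\ell}$. By \eqref{eq:height}, for each $u$ and $s$ at most $2\ell\cdot2^s$ indices $i$ have $\varphi_{i,s}(u)\ne0$.

Moreover, $g_i/\sqrt{\omega_i}=\bar g_i+\sum_s2^{-s/2}\varphi_{i,s}$. So if $\En_p(f)=1$, Parseval's identity and Cauchy--Schwarz give
\[
1=\sum_i\frac{\En_p(g_i,f)^2}{\omega_i}\le2n2^{-\ell}+2\ell\sum_{i,s}2^{-s}\En_p(\varphi_{i,s},f)^2 .
\]
The first term on the right is at most $1/2$. Therefore $\sum_{i,s}2^{-s}\,\varphi_{i,s}\otimes\varphi_{i,s}\succeq I/(4\ell)$ as an operator on our space.

\emph{Sampling.} Take $32\ell^2$ copies of each $\varphi_{i,s}$, and keep each copy independently with probability $2^{-s}$. Property (F1) holds. The sum of $\varphi\otimes\varphi$ over the kept copies has expectation at least $8\ell I$, and each term has norm at most one. By Proposition~\ref{prop:chernoff}, (F3) fails with probability at most $ne^{-\ell}\le1/4$.

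The number of kept copies that are non-zero at $u$ is a sum of independent indicators, with mean at most $32\ell^2\cdot\ell\cdot2\ell=\kappa/2$. So (F2) fails with probability at most $ne^{-\kappa/6}\le1/4$. When (F2) holds, at most $\kappa n$ functions were kept, and we pad the family with zero functions.

Each $g_i$ solves a linear system, and (F3) is a test of positive semidefiniteness. All steps therefore take polynomial time.
\end{proof}

We call such a family a \emph{frame for $p$}. Let $\Phi$ be the matrix with columns $\varphi_i$, and put $a_e=\Phi^\top\chi_e$. By (F2), $a_e$ has at most $2\kappa$ non-zero entries. Applying (F3) to $f=L_p^+\chi_e$ shows that $a_e\ne0$. The \emph{frame degrees} of $c\ge0$ are
\[
\deg_i(c)=\En_c(\varphi_i)=\sum_ec_e\,a_e(i)^2 .
\]

\begin{lemma}\label{lem:deg}
Let $\Phi$ be a frame for $p$.
\begin{enumerate}
\item[(a)] For all $c\ge0$ and $q\in\{1,2\}$, \ $\frac1{2\kappa}\|\deg(c)\|_q\le\Gamma_q(c,p)\le2\kappa\|\deg(c)\|_q$.
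\item[(b)] If $\|\Phi^\top(L_y-L_w)\Phi\|\le\zeta$, then $-\zeta L_p\preceq L_y-L_w\preceq\zeta L_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sparsity and Cauchy--Schwarz give $\langle a_e,x\rangle^2\le2\kappa\sum_ia_e(i)^2x_i^2$. Thus
\begin{equation}\label{eq:diag}
\Phi^\top L_c\Phi\preceq2\kappa\,\diag(\deg(c)).
\end{equation}
Let $U=L_p^{1/2}\Phi$. Taking $c=p$ in \eqref{eq:diag} gives $\|U\|^2\le2\kappa$. Property (F3) says that $UU^\top\succeq I$ on $\one^\perp$.

With $X=L_p^{+/2}L_cL_p^{+/2}$ we have $\Phi^\top L_c\Phi=U^\top XU$. This matrix has the same non-zero eigenvalues as $X^{1/2}UU^\top X^{1/2}$. Hence
\[
\|X\|_{S_q}\le\|\Phi^\top L_c\Phi\|_{S_q}\le2\kappa\|X\|_{S_q}.
\]
The middle term is at least the $\ell_q$ norm of its diagonal $\deg(c)$. By \eqref{eq:diag}, it is at most $2\kappa\|\deg(c)\|_q$. This proves (a).

For (b), every unit vector in $\one^\perp$ equals $Ux$ for some $x$ with $\|x\|_2\le1$. So $\|L_p^{+/2}(L_y-L_w)L_p^{+/2}\|\le\zeta$.
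\end{proof}

\section{Private Algorithm for Synthetic Graphs and Hierarchical Clustering}

\begin{theorem}[Formalization of Result~\ref{res:upper}]\label{thm:upper}
For $\gamma,\beta\in(0,1/2)$ there are a number $\Lambda=\mathrm{poly}(\log(n/\beta),1/\gamma)$ and an algorithm \textsc{Release}, running in time $\mathrm{poly}(n,1/\gamma,\log(1/\beta))$, with the following properties. Given a public connected $h$ and a private $w\in\R^E_{\ge0}$, it outputs $\hat w\in\R^E_{\ge0}$.
\begin{enumerate}
\item[(a)] With probability at least $1-\beta$, \ $L_{w+h}\preceq L_{\hat w}\preceq(1+\gamma)L_{w+h}$.
\item[(b)] For all $w,w'\ge0$ and both $q\in\{1,2\}$, the loss vector has $\ell_q$ norm at most $\Lambda\,\Gamma_q(|w-w'|,h)$ on every transcript.
\end{enumerate}
Consequently, for $\eps\in(0,1]$ and $\delta\in[0,1/2]$, running \textsc{Release} with $sh$ in place of $h$ is $(\eps,\delta)$-DP for $\cC$, where
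\begin{equation}\label{eq:s}
s=\frac{\Lambda\,\Gamma_1(\cC,h)}{\eps}\ \text{ if }\delta=0,
\qquad
s=\frac{3\Lambda\,\Gamma_2(\cC,h)\sqrt{\ln(1/\delta)}}{\eps}\ \text{ if }\delta>0 .
\end{equation}
\end{theorem}

The family $\cC$ enters only through the number $s$, so it may be exponentially large or infinite. We assume that $\Gamma_q(\cC,h)$, or an upper bound on it, is supplied. We first learn matrices with bounded row sums, then transfer the learner to Laplacians through the frame, and finally iterate.

\subsection{Learning a Matrix from Noisy Row Queries}

Let $d_1,\dots,d_r\ge1$ be public. Put $D=\diag(d)$, $\vol(J)=\sum_{i\in J}d_i$ and $Z=\vol([r])$. Let $H$ be a private symmetric $r\times r$ matrix with non-negative entries. In one \emph{round} with noise scale $\sigma$, an algorithm chooses $F\in[-1,1]^{r\times r}$ and receives
\[
\frac1{d_i}\sum_jH_{ij}F_{ij}+\Lap(\sigma)\qquad\text{for each }i\in[r],
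\]
with independent noise. We write $H[J]$ for $H$ with all entries outside $J\times J$ set to zero.

\begin{lemma}\label{lem:rows}
For $\zeta,\beta\in(0,1/2)$ there is an algorithm that uses at most $R$ rounds with noise scale $\sigma$, where $R$ and $1/\sigma$ are $\mathrm{poly}(\log(Z/\beta),1/\zeta)$. It runs in time $\mathrm{poly}(r,R)$ and outputs a symmetric matrix $\hat H$. If $\sum_jH_{ij}\le d_i$ for all $i$, then with probability at least $1-\beta$,
\[
\|D^{-1/2}(H-\hat H)D^{-1/2}\|\le\zeta .
\]
\end{lemma}

For a sufficiently large absolute constant $C$, set
\[
k=\Big\lceil C\ln\frac Z{\zeta\beta}\Big\rceil,\quad
\eta=\frac\zeta{6k},\quad
\theta=\frac\eta k,\quad
\alpha=\frac{\eta^3}{4k^3},\quad
\sigma=\frac\alpha{2k},\quad
R=\Big\lceil\frac{10k^5}{\alpha^2}\Big\rceil .
\]

\begin{mdframed}
\textbf{\textsc{RowLearn}.} Start with $J=[r]$ and $\hat H=0$. While $J\neq\emptyset$, perform the following \emph{level}, in which all vectors are indexed by $J$. Stop early if more than $R$ rounds would be needed. Return $\hat H$.
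\begin{enumerate}
\item Let $\nu$ be the uniform distribution on $(J\times J)\cup\{\bot\}$. Throughout the level, $\tilde H_{ij}=\vol(J)\,\nu_{ij}$ and $A=D^{-1}(H[J]-\tilde H)$. For $z\in[-1,1]^J$, one round gives $Az+\xi$, where $\xi$ is the noise.
\item \textbf{Test.} Put $J_0=J$, and let $\Pi_u$ denote the coordinate projection onto $J_u$. In stage $t=1,\dots,k$, run $k$ fresh \emph{chains}. A chain starts from $y_0$ with independent $\Lap(\sigma)$ entries and computes
\[
z_u=\mathrm{clip}_{[-1,1]}(\Pi_uy_u/\eta),\qquad y_{u+1}=Az_u+\xi_{u+1}\qquad(0\le u<t).
\]
Let $J_t$ be the set of $i\in J_{t-1}$ with $|y_t(i)|\le\theta$ in all $k$ chains.
\item \textbf{Update.} As soon as a round of the test returns $y=Az+\xi$ with $\sum_id_i|y(i)|>\alpha\vol(J)$, abandon the test. Put
\[
F_{ij}=\tfrac12\big(\mathrm{sign}(y(i))\,z(j)+\mathrm{sign}(y(j))\,z(i)\big),\qquad F_\bot=0 .
\]
Multiply $\nu$ entrywise by $e^{\alpha F/2}$, renormalize, and restart Step 2.
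\item \textbf{Shrink.} When a test finishes, put $Y=J_k$ and $B=J\setminus Y$. Use one round to estimate $d_i^{-1}\sum_{j\in B}H_{ij}$ for each $i\in J$. Let $J'$ consist of $B$ and all $i\in J$ whose estimate exceeds $2\eta^2$. Add $\tilde H[Y]-\tilde H[Y\cap J']$ to $\hat H$, and replace $J$ by $J'$.
\end{enumerate}
\end{mdframed}

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
The updates keep $\tilde H$ symmetric. Hence $A$ is self-adjoint for the inner product $\langle x,y\rangle_d=\sum_id_ix(i)y(i)$.

\emph{The good event.} Consider one test. Given $A$ and $J_0,\dots,J_{t-1}$, define the \emph{ideal chain} by omitting the clipping. Each of its coordinates $X=y_t(i)$ is a non-trivial linear combination of independent Laplace variables. So $X$ has a symmetric log-concave density. The tail $x\mapsto\Pr[|X|>x]$ is then log-concave on $[0,\infty)$ and equals one at zero. It follows that
\begin{equation}\label{eq:tail}
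\Pr[|X|>\theta]\le\tfrac12
\quad\Longrightarrow\quad
\Pr[|X|>x\theta]\le2^{-x}\text{ for }x\ge1,\ \text{ and }\ \Ex X^2\le5\theta^2 .
\end{equation}
Call $J_t$ \emph{safe} if the ideal chain has $\Pr[|y_t(i)|>\theta]\le1/2$ for every $i\in J_t$. This is a property of $A,J_0,\dots,J_t$ alone. The set $J_0$ is safe because $\sigma\le\theta$.

Condition on the history before stage $t$, and suppose that $J_0,\dots,J_{t-1}$ are safe. Draw the noise of the stage in advance. Since $\eta=k\theta$, by \eqref{eq:tail} all $k$ chains agree with their ideal versions except with probability $k^2r2^{-k}$. A coordinate with $\Pr[|y_t(i)|>\theta]>1/2$ passes all $k$ ideal chains with probability at most $2^{-k}$. So the stage produces an unsafe $J_t$ with probability at most $(k^2+1)r2^{-k}$.

There are at most $R$ completed stages, and a noise value exceeds $k\sigma=\alpha/2$ in absolute value with probability $e^{-k}$. We have $R=\mathrm{poly}(k/\zeta)$ and $r\le Z$. So for large $C$, with probability at least $1-\beta$, every set $J_t$ produced is safe and every noise value is at most $\alpha/2$ in absolute value. Assume this from now on.

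\emph{There are few updates.} Let $\mu_{ij}=H_{ij}/\vol(J)$ on $J\times J$, and give the remaining mass to $\bot$. This is a distribution by the bound on the row sums. At an update, the symmetry of $H$ and $\tilde H$ gives
\[
\langle\mu-\nu,F\rangle=\frac1{\vol(J)}\sum_id_i\,\mathrm{sign}(y(i))\,\big(y(i)-\xi(i)\big)\ge\frac\alpha2 .
\]
By Hoeffding's lemma, $\mathrm{KL}(\mu\|\nu)$ decreases by
\[
\tfrac\alpha2\langle\mu,F\rangle-\ln\Ex_\nu e^{\alpha F/2}
\ \ge\ \tfrac\alpha2\langle\mu-\nu,F\rangle-\tfrac{\alpha^2}8\ \ge\ \tfrac{\alpha^2}8 .
\]
It starts at no more than $\ln(r^2+1)\le k$, so a level has at most $8k/\alpha^2$ updates. A test uses at most $k^3$ rounds. Hence a level uses at most $10k^4/\alpha^2$ rounds.

\emph{There are few levels.} In a finished test, each of the $k^2$ chains discards volume at most $\alpha\vol(J)/\theta$, by Markov's inequality. Thus $\vol(B)\le\eta^2\vol(J)/4$.

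Since $\alpha/2\le\eta^2$, each $i\in J'\setminus B$ has $\sum_{j\in B}H_{ij}\ge\eta^2d_i$. The columns in $B$ have total mass at most $\vol(B)$. Therefore
\[
\vol(J')\le(1+\eta^{-2})\vol(B)\le\vol(J)/2 .
\]
There are at most $1+\log_2Z\le k$ levels, so the algorithm does not stop early.

\emph{A finished test certifies small error on $Y$.} Let $\lambda$ be the norm of $\Pi_kA\Pi_k$ with respect to $\langle\cdot,\cdot\rangle_d$. We claim that $\lambda\le2\eta$. We may assume $\lambda>0$.

Let $x_0$ be a unit eigenvector with eigenvalue $\pm\lambda$. It is supported on $J_k$. Put $x_u=\Pi_{k-u}Ax_{u-1}$ for $1\le u\le k$. The sets $J_{k-u}$ grow with $u$. Hence $\|x_1\|_d\ge\lambda$, and for $1\le u<k$,
\[
\|x_u\|_d^2=\langle x_u,Ax_{u-1}\rangle_d=\langle Ax_u,x_{u-1}\rangle_d=\langle x_{u+1},x_{u-1}\rangle_d\le\|x_{u+1}\|_d\|x_{u-1}\|_d .
\]
The ratios of consecutive norms are thus non-decreasing, so $\|x_k\|_d\ge\lambda^k$.

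Now run a fresh ideal chain with the fixed sets $J_0,\dots,J_k$. Unrolling it writes $\langle x_0,y_k\rangle_d$ as $\eta^{-k}\langle x_k,y_0\rangle_d$ plus an independent term of mean zero. Using $d_i\ge1$ for the first inequality below, and \eqref{eq:tail} and the safety of $J_k$ for the last,
\[
2\sigma^2(\lambda/\eta)^{2k}\le\Ex\langle x_0,y_k\rangle_d^2\le\sum_{i\in J_k}d_i\,\Ex\,y_k(i)^2\le5\theta^2Z .
\]
Since $\theta/\sigma=\mathrm{poly}(k/\zeta)$, a large $C$ forces $\lambda\le2\eta$.

\emph{The total error.} Let $P$ be the part of $H$ with rows in $J\setminus J'$ and columns in $B$. Because $J\setminus J'\subseteq Y$,
\[
H[J]=H[J']+\big(H[Y]-H[Y\cap J']\big)+\big(P+P^\top\big).
\]
Measure all errors in operator norm after conjugating by $D^{-1/2}$. The first term is left to later levels. The second is estimated within $2\lambda\le4\eta$, since taking a principal submatrix cannot increase the norm.

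The row sums of $P$ are at most $3\eta^2d_i$, and its column sums are at most $d_j$. By Cauchy--Schwarz, $|x^\top Py|\le\sqrt3\,\eta\|x\|_d\|y\|_d$. The rows and columns of $P$ are disjoint, so dropping $P+P^\top$ costs at most $\sqrt3\,\eta$. Summing over the levels gives error at most $6k\eta=\zeta$.
\end{proof}

\subsection{Improving a Public Approximation}

\begin{lemma}\label{lem:refine}
For $\zeta,\beta\in(0,1/2)$ there is an algorithm \textsc{Refine}, running in time $\mathrm{poly}(n,1/\zeta,\log(1/\beta))$, that takes a public connected $p$ and a private $w\ge0$ and outputs $y\in\R^E_{\ge0}$, such that:
\begin{enumerate}
\item[(a)] if $L_w\preceq L_p$, then $-\zeta L_p\preceq L_y-L_w\preceq\zeta L_p$ with probability at least $1-\beta$;
\item[(b)] for all $w,w'\ge0$ and $q\in\{1,2\}$, the loss vector always has $\ell_q$ norm at most $\Lambda'\,\Gamma_q(|w-w'|,p)$, where $\Lambda'=\mathrm{poly}(\log(n/\beta),1/\zeta)$.
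\end{enumerate}
\end{lemma}

\begin{proof}
Run $O(\log(1/\beta))$ trials of Theorem~\ref{thm:frame}. If none gives a frame, which has probability at most $\beta/2$, return $y=0$. Otherwise fix a verified frame $\Phi$ for $p$. This step does not read $w$.

\emph{A non-negative matrix.} We split each frame coordinate by sign and magnitude. Let $m_e=\|a_e\|_\infty$, and let $S$ be the least integer with $4^S\ge2\kappa N$. The new indices are the triples $(i,j,\pm)$ with $i\in[N]$ and $0\le j\le S$.

Define a vector $u_e\ge0$ as follows. For each $i$ with $a_e(i)\ne0$, let
\[
j=\min\big\{S,\ \lfloor\log_2(m_e/|a_e(i)|)\rfloor\big\},
\]
and put the value $2^j|a_e(i)|$ at the index $(i,j,\mathrm{sign}\,a_e(i))$. Then $u_e$ has at most $2\kappa$ non-zero entries, each at most $m_e$. Set
\[
H(w)=\sum_ew_eu_eu_e^\top,\qquad d_{(i,j,\pm)}=8\kappa4^j,\qquad(Qx)_{(i,j,\pm)}=\pm2^{-j}x_i .
\]
The total volume is polynomial in $n$. We have $Q^\top u_e=a_e$, and
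\begin{equation}\label{eq:lift}
Q^\top H(w)Q=\Phi^\top L_w\Phi,\qquad Q^\top DQ=16\kappa(S+1)\,I .
\end{equation}

\emph{Row sums.} For $c\ge0$, let $\row(c)=D^{-1}H(c)\one$. Its entry at $(i,j,\pm)$ is at most $4^{-j-1}\sum c_em_e^2$, where the sum is over the edges for which $u_e$ is non-zero at that index.

If $j<S$, each such edge has $4^{-j-1}m_e^2\le a_e(i)^2$. So for a fixed $i$, the entries with $j<S$ sum to at most $\deg_i(c)$. All the entries with $j=S$ together sum to at most
\[
2\kappa4^{-S}\sum_ec_em_e^2\le\|\deg(c)\|_1/N\le\|\deg(c)\|_\infty .
\]
With Lemma~\ref{lem:deg}(a), this gives
\begin{equation}\label{eq:row}
\|\row(c)\|_\infty\le\|\deg(c)\|_\infty,\qquad
\|\row(c)\|_q\le2\|\deg(c)\|_q\le4\kappa\,\Gamma_q(c,p).
\end{equation}

\emph{The algorithm.} Run \textsc{RowLearn} on $H(w)$ with accuracy $\zeta/(48\kappa(S+1))$ and failure probability $\beta/2$. Then minimize
\[
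\|\Phi^\top L_y\Phi-Q^\top\hat HQ\|\qquad\text{subject to}\qquad0\le y_em_e^2\le1
\]
to within $\zeta/3$, and return $y$. In the variables $y_em_e^2$, this is a convex function on the unit cube with Lipschitz constant $\mathrm{poly}(n)$. So the minimization takes polynomial time.

\emph{Privacy.} Let $c=|w-w'|$. Since $u_e\ge0$, we have $|H(w)-H(w')|\le H(c)$ entrywise. The loss vector of one round is therefore at most $\row(c)/\sigma$ entrywise. By \eqref{eq:row}, part (b) holds with $\Lambda'=4\kappa R/\sigma$. This argument does not use $L_w\preceq L_p$.

\emph{Utility.} If $L_w\preceq L_p$, then $\deg_i(w)\le1$ for all $i$ by (F1). By \eqref{eq:row}, Lemma~\ref{lem:rows} applies to $H(w)$. Also $w_em_e^2\le\|\deg(w)\|_\infty\le1$, so $y=w$ is feasible. When \textsc{RowLearn} succeeds, \eqref{eq:lift} shows that $y=w$ has objective value at most $\zeta/3$. The returned $y$ then has value at most $2\zeta/3$, and $\|\Phi^\top(L_y-L_w)\Phi\|\le\zeta$. Lemma~\ref{lem:deg}(b) finishes the proof.
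\end{proof}

\subsection{The Complete Algorithm}

\begin{mdframed}
\textbf{\textsc{Release}.} \textbf{Input:} public connected $h$, private $w$, parameters $\gamma,\beta$.\\
Let $t_0=\ln(n^2/\beta)$ and $K=\lceil\log_2(2(1+n^2t_0)/\gamma)\rceil$.
\begin{enumerate}
\item For each $e\in E$, set $p_e=h_e+\max\{0,\ w_eR_h(e)+\Lap(1)+t_0\}/R_h(e)$.
\item Repeat $K$ times: run \textsc{Refine} on $p$ with accuracy $\gamma/8$ and failure probability $\beta/(2K)$, obtaining $y$. Replace $p$ by $h+y+(\gamma/8)p$.
\item Output $\hat w=p$.
\end{enumerate}
\end{mdframed}

Step 1 is the shift-and-perturb step of \cite{DGU25}, with each edge scaled by its resistance.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Privacy guarantee.} Let $c=|w-w'|$. The loss vector of Step 1 is $(c_eR_h(e))_e$. By \eqref{eq:gamma}, its $\ell_q$ norm is at most $\Gamma_q(c,h)$.

On every transcript we have $p\ge h$ throughout. By Lemma~\ref{lem:refine}(b) and \eqref{eq:mono}, each call to \textsc{Refine} contributes at most $\Lambda'\Gamma_q(c,h)$. So (b) holds with $\Lambda=1+K\Lambda'$. Proposition~\ref{prop:comp} then gives privacy for the scaling \eqref{eq:s}.

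\emph{Approximation guarantee.} With probability at least $1-\beta/2$, all noise values in Step 1 are at most $t_0$ in absolute value. Then $0\le p_e-h_e-w_e\le2t_0/R_h(e)$. Since $\chi_e\chi_e^\top\preceq R_h(e)L_h$, we obtain
\begin{equation}\label{eq:inv}
L_{w+h}\preceq L_p\preceq\rho\,L_{w+h}
\end{equation}
with $\rho=1+n^2t_0$.

If \eqref{eq:inv} holds and \textsc{Refine} succeeds, the next vector $p'$ satisfies
\[
L_{w+h}\preceq L_{p'}\preceq L_{w+h}+(\gamma/4)L_p .
\]
So \eqref{eq:inv} is preserved with $\rho$ replaced by $1+\gamma\rho/4$. After $K$ steps,
\[
\rho\le\frac1{1-\gamma/4}+2^{-K}(1+n^2t_0)\le1+\gamma .
\]
The total failure probability is at most $\beta$.
\end{proof}

\begin{corollary}[Hierarchical clustering]\label{cor:hc}
Let $h$ be connected, $\eps\in(0,1]$ and $\delta\in[0,1/2]$. Let $s=\widetilde O(\Gamma_q(\cC,h)/\eps)$ be given by \eqref{eq:s} with $\gamma=1/4$ and $\beta=n^{-2}$. A polynomial-time algorithm that is $(\eps,\delta)$-DP for $\cC$ outputs, with high probability, a tree with
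\[
\cost_w(\cT)\le O(\sqrt{\log n})\cdot\OPT(w+sh).
\]
If $h=\one_E$ and $w\ge\one_E$, the approximation ratio is $O((1+s)\sqrt{\log n})$.
\end{corollary}

\begin{proof}
The cost of a tree is a non-negative combination of cut values, as used in \cite{AKLP22,ACL22}. To see this, let $\mathcal P_t$ be the partition of $V$ into maximal clusters of size at most $\max\{t,1\}$. An edge joins different parts of $\mathcal P_t$ exactly when $|\cT[e]|>t$. Hence
\[
\cost_w(\cT)=\frac12\sum_{t=0}^{n-1}\sum_{X\in\mathcal P_t}\En_w(\one_X).
\]
So inequalities between Laplacians pass to the cost of every tree. Apply Proposition~\ref{prop:cc} to the output $\hat w$ of \textsc{Release} run with $sh$. This is post-processing, and
\[
\cost_w(\cT)\le\cost_{\hat w}(\cT)\le O(\sqrt{\log n})\,\OPT(\hat w)\le O(\sqrt{\log n})\,\OPT(w+sh).
\]
If $w\ge h$, then $w+sh\le(1+s)w$.
\end{proof}

\section{A Lower Bound for Every Graph and Every Footprint}

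\begin{theorem}[Formalization of Result~\ref{res:lower}]\label{thm:lower}
Let $h$ be connected, $c\ge0$, $\eps\in(0,1/2]$, $0\le\delta\le\eps/(10n)$ and $\rho<\infty$. Suppose that an algorithm is $(\eps,\delta)$-DP for $\{c\}$, and that on every $w\ge0$ it outputs, with probability at least $2/3$, a symmetric matrix $M$ with
\[
L_w\preceq M\preceq\rho L_w+L_h .
\]
Then $\Gamma_2(c,h)=O(\eps\log^9n)$. If $\delta=0$, then also $\Gamma_1(c,h)=O(\eps\log^9n)$. The implied constants are absolute.
\end{theorem}

Applying the theorem with $sh$ in place of $h$ gives Result~\ref{res:lower}. The main step is to find many pieces of $c$ that can be read separately.

\begin{lemma}\label{lem:pieces}
Let $h$ be connected, $c\ge0$ be non-zero, and $q\in\{1,2\}$. There are an integer $1\le r\le n^2$, a number $\lambda>0$, functions $f_1,\dots,f_r$ with $\En_h(f_i)\le1$, and restrictions $c^1,\dots,c^r$ of $c$ to disjoint edge sets, such that
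\[
\En_{c^i}(f_i)\ge\lambda,\qquad\En_{c^j}(f_i)=0\ \ (j\ne i),\qquad
\lambda r^{1/q}\ge\frac{\Gamma_q(c,h)}{16\kappa^2(1+\ln N)^{1/q}} .
\]
\end{lemma}

\begin{proof}
Take a frame for $h$. Form $I\subseteq[N]$ by including each index independently with probability $1/(4\kappa)$. For $i\in I$, let $c^i$ be the restriction of $c$ to the edges with $\mathrm{supp}(a_e)\cap I=\{i\}$, and put $\lambda_i=\En_{c^i}(\varphi_i)$. These edge sets are disjoint, and $\En_{c^j}(\varphi_i)=0$ for distinct $i,j\in I$.

Condition on $i\in I$. An edge with $a_e(i)\ne0$ meets fewer than $2\kappa$ other indices, so it belongs to the $i$th set with probability at least $1/2$. Thus $\Ex[\lambda_i\mid i\in I]\ge\deg_i(c)/2$. By Jensen's inequality,
\[
\Ex\sum_{i\in I}\lambda_i^q\ge\frac{\|\deg(c)\|_q^q}{4\kappa\,2^q}.
\]
By Lemma~\ref{lem:deg}(a), some $I$ therefore has $(\sum_{i\in I}\lambda_i^q)^{1/q}\ge\Gamma_q(c,h)/(16\kappa^2)$.

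Relabel so that $\lambda_1\ge\lambda_2\ge\cdots$, and choose $r$ to maximize $r\lambda_r^q$. Then $\sum_i\lambda_i^q\le(1+\ln N)\,r\lambda_r^q$. Keep the first $r$ functions and set $\lambda=\lambda_r$. Their edge sets are non-empty and disjoint, so $r\le n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $c\neq0$, and apply Lemma~\ref{lem:pieces} with the relevant $q$. Put $g=\lfloor1/(2\eps)\rfloor\ge1/(4\eps)$ and $t=\lfloor1/(g\lambda)\rfloor+1$.

\emph{The reduction.} Given a table with $t$ rows in $\{0,1\}^r$ and column sums $n_1,\dots,n_r$, run the algorithm on
\[
w=g\sum_in_ic^i .
\]
Output the word whose $i$th bit is $1$ exactly when $f_i^\top Mf_i>1$. Changing one row changes $w$ by at most $gc$ entrywise. By group privacy, this procedure is $(1/2,\delta/\eps)$-DP with respect to rows.

Suppose $M$ satisfies its guarantee. If $n_i=0$, then $\En_w(f_i)=0$, so $f_i^\top Mf_i\le\En_h(f_i)\le1$. If $n_i=t$, then $f_i^\top Mf_i\ge gt\lambda>1$. So with probability at least $2/3$, the output agrees with every constant column.

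This is impossible for $t=1$. The all-zero and all-one tables would then be neighbors, whereas $e^{1/2}/3+\delta/\eps<2/3$. Hence $t\ge2$, and therefore
\begin{equation}\label{eq:t}
\lambda t\le2/g\le8\eps .
\end{equation}

\emph{Pure privacy.} On $t$ copies of a word $x$, the output is $x$ with probability at least $2/3$. So on the all-zero table, each of the $2^r$ words has probability at least $\frac23e^{-t/2}$. This forces $r\le2t$. By \eqref{eq:t}, $\lambda r\le16\eps$.

\emph{Approximate privacy.} If $t<\sqrt r$, then $t\le n$ and $\delta/\eps\le1/(4t)$. Proposition~\ref{prop:fp} then gives $r=O(t^2\log n)$. The same bound is trivial if $t\ge\sqrt r$. By \eqref{eq:t}, $\lambda\sqrt r=O(\eps\sqrt{\log n})$.

In both cases, Lemma~\ref{lem:pieces} gives $\Gamma_q(c,h)=O(\eps\kappa^2\log n)=O(\eps\log^9n)$.
\end{proof}

\begin{corollary}[The price in the unit-weight model]\label{cor:price}
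Let $G=(V,E)$ be connected and $\eps\in(0,1/2]$. Let either $\delta=0$ and $q=1$, or $0<\delta\le\eps/(10n)$ and $q=2$. Let $\rho^*$ be the infimum of all $\rho$ for which some $(\eps,\delta)$-DP algorithm for $\cC$ achieves $L_w\preceq L_{\hat w}\preceq\rho L_w$ with probability at least $2/3$ on every $w\ge\one_E$. Then
\[
\rho^*=\widetilde\Theta\big(1+\Gamma_q(\cC,\one_E)/\eps\big),
\]
and the upper bound is attained in polynomial time.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} with the public graph $s\one_E$ gives $\rho^*\le(1+\gamma)(1+s)$. Conversely, suppose that some $\rho>1$ is achievable. Given $w\ge0$, run that algorithm on $w+\one_E$ and put $M=L_{\hat w}-L_{\one_E}$. With probability at least $2/3$,
\[
L_w\preceq M\preceq\rho L_w+(\rho-1)L_{\one_E}.
\]
Theorem~\ref{thm:lower} with $h=(\rho-1)\one_E$ gives $\rho-1=\Omega(\Gamma_q(c,\one_E)/(\eps\log^9n))$ for every $c\in\cC$.
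\end{proof}

\section{A Lower Bound for Hierarchical Clustering with Pure Privacy}

A tree reveals less than a synthetic graph. Even so, a packing argument in the style of \cite{IEM23,DGU25} shows that the dependence on $\Gamma_1$ in Corollary~\ref{cor:hc} cannot be improved in general, apart from logarithmic factors.

\begin{proposition}\label{prop:trees}
For infinitely many $n$ there is a connected $n$-vertex topology with the following property. Let $1\le k\le n$ and $\eps\le1$, and let $\cC$ consist of the indicators of all sets of at most $k$ edges, so that $\Gamma_1(\cC,\one_E)\le k$. If an $(\eps,0)$-DP algorithm for $\cC$ finds a $\rho$-approximate tree with probability at least $2/3$ on every $w\ge\one_E$, then $\rho=\Omega(\min\{k/\eps,n\})$.
\end{proposition}

\begin{proof}
Take a $3$-regular expander with $n_0$ vertices and $m_0=3n_0/2$ edges. Subdivide each edge into two halves, so that $n=n_0+m_0\le2m_0$. Let $W=\lfloor b\min\{k/\eps,n\}\rfloor$ for a small constant $b$. If $W=0$, there is nothing to prove.

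Choose one half of each original edge uniformly and independently, and give it weight $1+W$. Give the other half weight $1$. The heavy edges form components with at most four vertices. A tree that keeps each component together shows that $\OPT(w)\le m_0(4+4W+n)=O(n^2)$.

Fix a tree $\cT$, and consider its maximal clusters of size at most $n_0/2$. By expansion, at least $am_0$ original edges have endpoints in different clusters, for a constant $a>0$. Each of them has a half $e$ with $|\cT[e]|>n_0/2$; fix one such half. Except with probability $e^{-am_0/8}$ over $w$, at least a quarter of these halves are heavy. In that case $\cost_w(\cT)\ge am_0Wn_0/8$.

Every such $w$ is within $W\lceil m_0/k\rceil\le3bm_0/\eps$ neighbor steps of $\one_E$. Compare with the output on $\one_E$, which is independent of $w$. By group privacy, the algorithm returns a tree of cost below $am_0Wn_0/8$ with average probability at most $e^{(3b-a/8)m_0}$. For small $b$ and large $n$, this is less than $2/3$. Hence $\rho=\Omega(W)$.
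\end{proof}

\section{Conclusion and Discussion}

The cost of hiding a person in a spectral approximation is determined, up to polylogarithmic factors, by the spectrum of that person's footprint relative to the public graph. Pure privacy pays for the $\ell_1$ norm of this spectrum, and approximate privacy pays for its $\ell_2$ norm. In the unit-weight model, these norms can be bounded by a constant even when a person touches $n-1$ edges. Hierarchical clustering then keeps an $\widetilde O(1/\eps)$ ratio.

Deng et al.\ ask whether approximate privacy helps in their model. For spectral release, Corollary~\ref{cor:price} answers this for every family of footprints, up to polylogarithmic factors: the gain is $(1+\Gamma_1/\eps)/(1+\Gamma_2/\eps)$.

\paragraph{Limitations and open problems.}
Our logarithmic exponents are large, and we have not implemented the algorithm. For single-edge changes on a worst-case topology, the ratio of \cite{DGU25} is better than ours by logarithmic factors, and we do not decide whether their $\log^{1.5}n$ is optimal. Footprints bound the change of each weight, so we do not hide unbounded changes at a vertex. Finally, Theorem~\ref{thm:lower} uses real-valued test functions. We leave open the price on each topology of preserving only cuts, or of outputting only a tree, for general footprints.

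\begin{thebibliography}{99}\small
\bibitem{ACD25} A. Aamand, J. Chen, M. Dalirrooyfard, S. Mitrovi\'c, Y. Nevmyvaka, S. Silwal, Y. Xu. Breaking the $n^{1.5}$ additive error barrier for private and efficient graph sparsification via private expander decomposition. arXiv:2507.01873.
\bibitem{AKLP22} A. Agarwal, S. Khanna, H. Li, P. Patil. Sublinear algorithms for hierarchical clustering. NeurIPS 2022.
\bibitem{ACL22} S. Assadi, V. Chatziafratis, J. \L{}acki, V. Mirrokni, C. Wang. Hierarchical clustering in graph streams: single-pass algorithms and space lower bounds. COLT 2022.
\bibitem{BBDS12} J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
\bibitem{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{CC17} M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA 2017.
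\bibitem{Das16} S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC 2016.
\bibitem{DGU25} C. Deng, J. Gao, J. Upadhyay, C. Wang, S. Zhou. On the price of differential privacy for hierarchical clustering. ICLR 2025. arXiv:2504.15580.
\bibitem{DRV10} C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
\bibitem{EKK26} M. Eli\'a\v{s}, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.
\bibitem{FLP26} C. Fan, J. Liu, P. Peng, H. Xu, Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.
\bibitem{FZ21} V. Feldman, T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS 2021.
\bibitem{HP14} M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS 2014.
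\bibitem{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem{HT10} M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
\bibitem{HT25} R. Hlad\'ik, J. T\v{e}tek. Near-universally-optimal differentially private minimum spanning trees. FORC 2025.
\bibitem{IEM23} J. Imola, A. Epasto, M. Mahdian, V. Cohen-Addad, V. Mirrokni. Differentially-private hierarchical clustering with provable approximation guarantees. ICML 2023.
\bibitem{IPR26} J. Imola, R. Pagh, L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877.
\bibitem{JLM23} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS 2023.
\bibitem{KLM14} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
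\bibitem{KS16} R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS 2016.
\bibitem{LMP13} M. Li, G. Miller, R. Peng. Iterative row sampling. FOCS 2013.
\bibitem{LM26} C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.
\bibitem{PRWZ25} R. Pagh, L. Retschmeier, H. Wu, H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. PODS 2025.
\bibitem{Rac02} H. R\"acke. Minimizing congestion in general networks. FOCS 2002.
\bibitem{SRS18} A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.
\bibitem{Sea16} A. Sealfon. Shortest paths and distances with differential privacy. PODS 2016.
\bibitem{SS11} D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput. 40(6), 2011.
\bibitem{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. J. ACM 55(2), 2008.
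\bibitem{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12(4), 2012.
\end{thebibliography}

\appendix

\section{More Preliminaries}\label{app:prelim}

Group privacy says that an $(\eps,\delta)$-DP algorithm has $(g\eps,\,ge^{g\eps}\delta)$-close outputs on inputs joined by $g$ neighbor steps.

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Fix the algorithm's internal coins. Let $\eps_j$ be the $j$th entry of the loss vector; it is determined by the earlier answers. Let $X_j$ be the log-ratio of the conditional densities of the $j$th answer under $w$ and $w'$. Then $|X_j|\le\eps_j$, which proves the first claim.

Under $w$, the conditional mean of $X_j$ is $\eps_j-1+e^{-\eps_j}\le\eps_j^2/2$. By Hoeffding's lemma, for $a>0$ the process
\[
\exp\Big(a\sum_{j\le t}X_j-\frac{a+a^2}2\sum_{j\le t}\eps_j^2\Big)
\]
is a supermartingale. Take $a=\sqrt{2\ln(1/\delta)}/x$ and apply Markov's inequality. The total log-ratio exceeds $x^2/2+x\sqrt{2\ln(1/\delta)}$ with probability at most $\delta$. The same holds with $w$ and $w'$ exchanged, which proves the second claim.
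\end{proof}

\begin{proposition}[Matrix Chernoff bound \cite{Tro12}]\label{prop:chernoff}
Let $X_j$ be independent positive semidefinite matrices of dimension at most $n$, with $\|X_j\|\le1$ and $\sum_j\Ex X_j\succeq\mu I$. Then $\sum_jX_j\succeq(\mu/2)I$ with probability at least $1-ne^{-\mu/8}$.
\end{proposition}

\begin{proposition}[\cite{Tar08,BUV14}, rephrased]\label{prop:fp}
Let $t\ge2$. Suppose an algorithm on tables with $t$ rows in $\{0,1\}^r$ is $(1/2,1/(4t))$-DP with respect to changing one row. Suppose also that on every table, with probability at least $2/3$, it outputs a word that agrees with all constant columns. Then $r=O(t^2\log t)$.
\end{proposition}

\begin{proof}
Tardos constructs a random table with $t$ rows and $O(t^2\log(t/\xi))$ columns, together with a tracer, with two properties. For any algorithm given the table, the probability that its output agrees with all constant columns and no row is accused is at most $\xi$. For any algorithm not given row $j$, that row is accused with probability at most $\xi$.

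Take $\xi=1/(10t)$. If $r$ is at least the length of this code, pad the table with zero columns and run the private algorithm. Some row $j$ is accused with probability at least $(2/3-\xi)/t>0.6/t$. After row $j$ is replaced by zeros, this probability is at most $\xi$. But $e^{1/2}\xi+1/(4t)<0.5/t$, which contradicts privacy.
\end{proof}

\section{Additional Related Work}

\paragraph{Private synthetic graphs.}
Under edge-level privacy with a multiplicative slack, polynomial-time cut error below $n^{3/2}$ was obtained in \cite{ACD25}, improved in \cite{FLP26}, and made nearly linear in \cite{EKK26}. Liu and Meng \cite{LM26} give the bound $O(n\log n/(\eps\gamma))$ under approximate DP, for inverse-polynomial parameters. Their algorithm also uses private multiplicative weights. These are the closest algorithmic results to ours. Theorems~\ref{thm:upper} and~\ref{thm:lower} allow both the neighbor relation and the graph that measures the error to be arbitrary.

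\paragraph{Bounds that depend on the topology.}
For minimum spanning trees, the $\ell_1$ and $\ell_\infty$ relations are studied in \cite{HT25,PRWZ25}, and \cite{HT25} proves near-optimality on each topology. Imola, Pagh and Retschmeier \cite{IPR26} extend the additive HC lower bound of \cite{DGU25} to approximate DP and to sparse topologies.

\paragraph{Non-private tools.}
Jambulapati et al.\ \cite{JLM23} recover a spectral approximation of a Laplacian from few exact matrix-vector products. Theorem~\ref{thm:frame} can be viewed as an analogue, for electrical energy, of R\"acke's hierarchical decomposition for congestion \cite{Rac02}.

\section{Calculations for the Examples}

Let $h=\one_E$, and let $c$ be the indicator of an edge set. Then $L_c\preceq L_h$, so all relative eigenvalues lie in $[0,1]$ and $\Gamma_2\le\sqrt{\Gamma_1}$. For $c=h$, the $n-1$ non-zero eigenvalues all equal one.

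By Kirchhoff's theorem, $R_h(e)$ is the probability that $e$ lies in a uniform spanning tree. So by \eqref{eq:gamma}, $\Gamma_1$ is the expected number of tree edges in the footprint. For the edges at a vertex of a vertex-transitive graph, this is $2(n-1)/n$. In a $d$-regular graph with normalized spectral gap $\lambda$, we have $R_h(e)\le2/(d\lambda)$.

In $K_{a,b}$, every edge has resistance $(a+b-1)/(ab)$, which is at most $2/a$ when $a\le b$. Two distinct edges at the same left vertex have $|\chi_e^\top L_h^+\chi_{e'}|=(a-1)/(ab)\le1/b$. Substituting into \eqref{eq:gamma} gives the last row of the table.

Finally, let $h$ put weight $1/n$ on every pair, so that $L_h$ is the identity on $\one^\perp$. The footprint of a user who contributes a graph on $k\ge2$ vertices is a $k$-clique. Its Laplacian has the eigenvalue $k$ with multiplicity $k-1$. Hence $\Gamma_1=k(k-1)$ and $\Gamma_2=k\sqrt{k-1}$.

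\end{document}
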